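# A short proof of doubly robust identification from multiple environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjusting for the wrong covariates biases a treatment effect, and the causal graph that would single out the right ones is seldom known. De Bartolomeis, Kostin, Abad, Wang and Yang choose covariates on which either the treatment or the outcome has the same regression in every environment. Their main theorem says that this choice identifies the average treatment effect. We give a short proof that uses no graphical adjustment criterion: the error is a product of two residuals, and either invariance makes one residual orthogonal to both terms of the other. We take the identification condition in the form used by the original proof. A three-variable example shows that the theorem is false under the weaker, literal reading of that condition, and for that reading we give the exact bias.

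## 1 Introduction

An observational dataset may record both causes and consequences of a treatment, with nothing to tell them apart. Adjusting for all of them can then create bias. Data from several environments help, because a regression that reflects a stable causal mechanism stays fixed while other associations change.

The RAMEN method of De Bartolomeis et al. [1] applies this idea to both the treatment $T$ and the outcome $Y$. Its guarantee is *doubly robust*: only one of the two nodes needs to have observed parents and an invariant conditional mean, and the analyst need not know which. The proof in [1, Appendix A.2], the only one we know of, reduces the estimand term by term to a weighting formula or a regression formula. It then invokes two results from graphical causal inference: the backdoor theorem for the parents of $T$, and the validity of adjustment for the parents of $Y$.

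In this work, we compare the estimand directly with the potential outcomes, which makes both reductions and both results unnecessary. We make two contributions.

- We prove the identification theorem from one algebraic identity, Fubini's theorem and the tower property (Theorem 1, proved in Appendix A.1). The proof uses no d-separation, Markov property or adjustment formula. It needs positivity only for the selected set.

- We separate two readings of the identification condition of [1]. Under the one used in the original proof, the theorem holds in full. Under the literal one it is false (Example 1), and our argument determines exactly when its conclusion survives (Proposition 2).

## 2 Related work

For a known graph, valid adjustment sets are described by the backdoor criterion and its complete extension [2, 3]. For an unknown graph, Peters et al. [4] use invariance across environments to find causal predictors, and Shi et al. [5] use an invariant outcome predictor to identify treatment effects. The setting, the estimand and the theorem studied here are those of [1]. We also keep the opening of their proof, which observes that the minimal loss is zero and distinguishes the two ways in which it can vanish.

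The estimand is the mean of an augmented inverse probability weighted score [6]. The factorization of its error is the classical explanation of robustness to model misspecification [7, 8]; see [9, Chapter 12] for a textbook account. That argument assumes ignorability given the adjustment covariates. Here ignorability is not assumed, and the selected covariates may be descendants of $T$ or $Y$. We therefore condition on the covariates for one term and on the exogenous noise for the other. Writing potential outcomes as functions of the noise is itself standard [10, Chapter 7].

Finally, the idea that a regression function can stand in for a set of covariates underlies propensity scores [11] and prognostic scores [12]. Our contribution is to show that these familiar ingredients give the theorem of [1] in a few lines.

## 3 Problem setting

Let $\mathcal E$ be a finite set of environments. The variables $\tilde Z=(X,U,T,Y)$ are observed covariates $X\in\mathbb R^d$, unobserved covariates $U$, a treatment $T\in\{0,1\}$ and a bounded outcome $Y$. They obey structural equations

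$$\tilde Z_j=f_j(\tilde Z_{\mathrm{pa}(j)},\epsilon_j)$$

along a directed acyclic graph in which $Y$ is not an ancestor of $T$. Under the law $\mathbb P^e$ of environment $e$, the noise variables $\epsilon_j$ are independent and both treatment values have positive probability. We write $\bar{\mathbb P}=|\mathcal E|^{-1}\sum_e\mathbb P^e$ for the pooled law, and $\mathbb E^e,\bar{\mathbb E}$ for the expectations. Identities involving environment $e$ hold $\mathbb P^e$-almost surely.

Let $W$ collect the parents of $Y$ other than $T$, observed or not. We write $Y=f_Y(T,W,\epsilon_Y)$, where $f_Y$ ignores its first argument if $T$ is not a parent. For a node $V$, let $\epsilon_{-V}$ denote all noise variables except $\epsilon_V$. Every other node that is not a descendant of $V$ is a function of $\epsilon_{-V}$. Fubini's theorem therefore gives

$$
\begin{aligned}
\mathbb E^e[T\mid \tilde Z_{\mathrm{pa}(T)}]&=\int f_T(\tilde Z_{\mathrm{pa}(T)},u)\,\mathbb P^e_{\epsilon_T}(du)=\mathbb E^e[T\mid\epsilon_{-T}],\\
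\mathbb E^e[Y\mid W,T=t]&=\int f_Y(t,W,u)\,\mathbb P^e_{\epsilon_Y}(du)=:g^e_t(W).
\end{aligned}
\tag{1}
$$

We use this version of the outcome regression throughout. Under the positivity hypothesis of [1], all versions agree, by Proposition 2(c) with $S=\emptyset$.

**Assumption 1 (Absence of mediators).** No node is both a proper descendant of $T$ and a proper ancestor of $Y$.

### 3.1 Treatment effect identification

The potential outcome $Y^t=Y^{\mathrm{do}(T=t)}$ is computed from the same noise after the equation for $T$ is replaced by $T=t$. Thus $Y^t$ is a function of $\epsilon_{-T}$, and $Y^t=Y$ on $\{T=t\}$. The target is the average treatment effect (ATE)

$$\theta^e=\mathbb E^e[Y^1]-\mathbb E^e[Y^0],$$

whose definition presupposes that $Y^0$ and $Y^1$ are integrable.

**Assumption 2 (Invariant node).** For some $V\in\{T,Y\}$, called the invariant node, all parents of $V$ are observed and $\mathbb E^e[V\mid\tilde Z_{\mathrm{pa}(V)}]=\bar{\mathbb E}[V\mid\tilde Z_{\mathrm{pa}(V)}]$ for every $e\in\mathcal E$.

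## 4 Methodology

We recall the selection rule and the estimand of [1], state the identification theorem, and then examine its main assumption.

### 4.1 Finding a valid adjustment set

For $S\subseteq[d]$ and $t\in\{0,1\}$, define the pooled regressions

$$\bar\pi_t(X_S)=\bar{\mathbb P}(T=t\mid X_S),\qquad \bar\mu_t(X_S)=\bar{\mathbb E}[Y\mid X_S,T=t],$$

and the invariance losses

$$
\begin{aligned}
J_S(T)&=\max_{e}\ \sup_{\|h\|_\infty\le1}\big(\mathbb E^e[(T-\bar\pi_1(X_S))\,h(X_S)]\big)^2,\\
J_S(Y)&=\max_{e,t}\ \sup_{\|h\|_\infty\le1}\big(\mathbb E^e[(Y-\bar\mu_t(X_S))\,h(X_S)\mid T=t]\big)^2.
\end{aligned}
$$

By the definition of conditional expectation, $J_S(T)=0$ means that $\mathbb E^e[T\mid X_S]=\bar\pi_1(X_S)$ for all $e$. Likewise, $J_S(Y)=0$ means that $\mathbb E^e[Y\mid X_S,T]=\bar\mu_T(X_S)$ for all $e$. RAMEN selects any member of

$$\mathcal S_{\min}=\operatorname*{argmin}_{S\subseteq[d]}\ \min\{J_S(T),J_S(Y)\}.$$

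Its estimand is $\theta^e(S)=\mathbb E^e[\psi_1-\psi_0]$, where

$$\psi_t=\bar\mu_t(X_S)+w_t\big(Y-\bar\mu_t(X_S)\big),\qquad w_t=\frac{\mathbf 1\{T=t\}}{\bar\pi_t(X_S)}.$$

Call $S$ *positive* if $0<\mathbb P^e(T=1\mid X_S)<1$ for every $e$. For such a set the estimand is well defined. Indeed, the event $\{\bar\pi_t(X_S)=0,\ T=t\}$ is null under $\bar{\mathbb P}$, hence under $\mathbb P^e$, so positivity forces $\bar\pi_t(X_S)>0$. Moreover, $\bar\mu_t$ is bounded and $\mathbb E^e[w_t]\le|\mathcal E|\,\bar{\mathbb E}[w_t]=|\mathcal E|$.

### 4.2 Doubly robust identification guarantees

Invariance is informative only if the environments differ enough. The next assumption requires an invariant regression to coincide with the regression on the causal parents.

**Assumption 3 (Identification condition).** For every positive $S\subseteq[d]$ and every $e\in\mathcal E$:

(a) if $J_S(T)=0$, then $\bar\pi_1(X_S)=\mathbb E^e[T\mid\tilde Z_{\mathrm{pa}(T)}]$;

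(b) if $J_S(Y)=0$, then $\bar\mu_t(X_S)=g_t^e(W)$ for $t=0,1$.

These are the two identities that Cases 1 and 2 of the proof in [1] draw from the identification condition. Section 4.3 compares them with the wording of that condition.

**Theorem 1 (Doubly robust identification [1]).** *Under Assumptions 1–3, every positive $S\in\mathcal S_{\min}$ satisfies*

$$\theta^e(S)=\theta^e\qquad\text{for all }e\in\mathcal E.$$

The proof is in Appendix A.1 and does not depend on Section 4.3. The statement in [1] asks all minimizers to be positive, whereas we ask this only of $S$. As in [1], the set $S$ may contain post-treatment covariates, and the loss that vanishes at $S$ need not belong to the invariant node.

### 4.3 Discussion of Assumption 3

The condition displayed in [1] concerns regressions of $T$ on subvectors of $X$, and of $Y$ on subvectors of $(X,T)$. It says that any such regression, if invariant, equals the regression on the parents almost surely. Read literally, this gives Assumption 3(a). For the outcome, it gives

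$$J_S(Y)=0\quad\Longrightarrow\quad \bar\mu_t(X_S)=g_t^e(W)\ \text{ on the event }\{T=t\}.\tag{2}$$

The proof in [1] uses this identity on both treatment arms, as Assumption 3(b) does. No proof can manage with the literal reading alone.

**Example 1 (An invariant bad control).** Take two environments with $q_1=1/4$ and $q_2=1/3$. Let $T\sim\mathrm{Ber}(1/2)$ and the unobserved $U\sim\mathrm{Ber}(q_e)$ be independent root nodes, and set

$$X=\mathbf 1\{U=T\},\qquad Y=TU.$$

Assumption 1 holds, and Assumption 2 holds with $V=T$. We have $X\sim\mathrm{Ber}(1/2)$ and $Y=TX$. The table lists every regression covered by the literal condition.

| Regression | Value in environment $e$ | Invariant |
|---|---|---|
| $\mathbb E^e[T]$ | $1/2$ | yes |
| $\mathbb E^e[T\mid X]$ | $q_eX+(1-q_e)(1-X)$ | no |
| $\mathbb E^e[Y]$ | $q_e/2$ | no |
| $\mathbb E^e[Y\mid X]$ | $q_eX$ | no |
| $\mathbb E^e[Y\mid T]$ | $q_eT$ | no |
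| $\mathbb E^e[Y\mid X,T]$ | $TX$ | yes |

The two invariant regressions equal the regressions on the parents, namely $1/2$ and $TU$. So the literal condition holds. Both $\emptyset$ and $\{1\}$ are minimizers, and both are positive. For $S=\{1\}$, however, $\psi_t=\bar\mu_t(X)=tX$, so

$$\theta^e(S)=\mathbb E^e[X]=\tfrac12\ne q_e=\theta^e.$$

The next result describes what remains true under the literal reading.

**Proposition 2 (The literal reading).** *Suppose that Assumptions 1, 2 and 3(a) and implication (2) hold. Let $S\in\mathcal S_{\min}$ be positive, fix $e$, and put $\Delta_t=\bar\mu_t(X_S)-g_t^e(W)$.*

*(a) If $J_S(T)=0$, then $\theta^e(S)=\theta^e$. Otherwise $J_S(Y)=0$ and $\theta^e(S)-\theta^e=\mathbb E^e[\Delta_1-\Delta_0]$.*

*(b) In either case, $\theta^e(S)=\theta^e$ whenever*

$$0<\mathbb P^e(T=1\mid X_S,W)<1.\tag{3}$$

*(c) If all minimizers are positive, then (3) holds for every $S\subseteq[d]$, minimizer or not, that contains no descendant of the invariant node.*

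The proof is in Appendix A.2. Part (a) gives a necessary and sufficient condition for the conclusion of [1] under its literal hypotheses. By parts (b) and (c), that conclusion can fail only if the selected set contains a descendant of the invariant node and $(X_S,W)$ determines the treatment with positive probability.

## 5 Discussion and future work

We derived doubly robust identification from the orthogonality of two residuals. The argument also shows where each hypothesis enters. Assumption 2 makes the minimal loss zero. Assumption 3 lets one regression be read both as a function of the selected covariates and as an average over one noise variable. Assumption 1 matters only in the outcome case.

Our results are about population quantities and exact minimizers. They do not address estimation error or the differentiable relaxation of [1]. It would also be useful to have conditions on the environments alone that imply Assumption 3(b) when post-treatment covariates are present.

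## Appendix A: Methodology

### A.1 Proof of Theorem 1

Fix $e$ and $t$, and abbreviate $w=w_t$ and $\mu=\bar\mu_t(X_S)$. Since $wY=wY^t$,

$$\psi_t-Y^t=(w-1)(Y^t-\mu).\tag{4}$$

All four terms of this product are integrable. It suffices to show that the product has mean zero under $\mathbb P^e$. By Assumption 2, the covariates that are parents of the invariant node have zero loss, so the minimizer $S$ has zero loss too.

**Case 1: $J_S(T)=0$.** Invariance, Assumption 3(a) and (1) give

$$\mathbb P^e(T=t\mid X_S)=\bar\pi_t(X_S)=\mathbb P^e(T=t\mid\epsilon_{-T}).$$

Thus $w-1$ has conditional mean zero given $X_S$, and also given $\epsilon_{-T}$. It is therefore orthogonal to $\mu$, a function of $X_S$, and to $Y^t$, a function of $\epsilon_{-T}$.

**Case 2: $J_S(Y)=0$.** By Assumption 1, intervening on $T$ leaves $W$ unchanged, so $Y^t=f_Y(t,W,\epsilon_Y)$. Invariance, Assumption 3(b) and (1) give

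$$\mathbb E^e[Y^t\mid X_S,T=t]=\mu=\mathbb E^e[Y^t\mid\epsilon_{-Y}].$$

By the first equality, $Y^t-\mu$ is orthogonal to $w$, a function of $(X_S,T)$ that vanishes off $\{T=t\}$. By the second, it is orthogonal to $1$.

In both cases (4) has mean zero. Hence $\mathbb E^e[\psi_t]=\mathbb E^e[Y^t]$ for $t=0,1$, and $\theta^e(S)=\theta^e$. $\qquad\blacksquare$

### A.2 Proof of Proposition 2

**(a)** The zero-loss observation and Case 1 above are unchanged. In Case 2, the orthogonality of $Y^t-\mu$ to $w$ used only invariance. Taking expectations in (4), and using $\mathbb E^e[Y^t]=\mathbb E^e[g_t^e(W)]$, gives

$$\mathbb E^e[\psi_t-Y^t]=\mathbb E^e[\mu-Y^t]=\mathbb E^e[\Delta_t].$$

Subtracting the identity for $t=0$ from that for $t=1$ proves the claim.

**(b)** By (a), we may assume $J_S(Y)=0$. Then (2) gives

$$0=\mathbb E^e\big[|\Delta_t|\,\mathbf 1\{T=t\}\big]=\mathbb E^e\big[|\Delta_t|\,\mathbb P^e(T=t\mid X_S,W)\big].$$

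Under (3), this forces $\Delta_t=0$ for both values of $t$.

**(c)** Suppose first that the invariant node is $T$. Its parent set has zero loss, so it is a minimizer and hence positive. By (1), $0<\mathbb E^e[T\mid\epsilon_{-T}]<1$. Now $X_S$ is a function of $\epsilon_{-T}$ by hypothesis, and so is $W$ by Assumption 1. The tower property gives (3).

Suppose instead that the invariant node is $Y$. Then $W$ is observed and $(X_S,W,T)$ is a function of $\epsilon_{-Y}$, so

$$\mathbb E^e[Y\mid X_S,W,T]=g_T^e(W)=\bar{\mathbb E}[Y\mid\tilde Z_{\mathrm{pa}(Y)}]\qquad\text{for every }e.$$

A regression shared by all environments is also the pooled regression. Hence the set of covariates in $(X_S,W)$ has zero loss. It is a minimizer and therefore positive, which is (3). $\qquad\blacksquare$
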